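# Rebuilding Position After Dropping Positional Embeddings: A Square-Root Law for Attention Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

DroPE removes rotary positional embeddings (RoPE) from a pretrained language model, recalibrates the weights, and scales the attention logits logarithmically at longer lengths. We determine how large the logits must be for a model without positional embeddings to rebuild RoPE's positional heads on every input of length $T$. Our setting is exact arithmetic with a start token, fixed depth $L\ge2$, width $T^{o(1)}$, and arbitrary weights of magnitude up to $\exp(T^{o(1)})$. First, a diagonal head requires logits of size $T^{2/L-o(1)}$, and a previous-token head requires $T^{2/(L-1)-o(1)}$. One RoPE layer produces either with logits $O(\log^2T)$. Second, both exponents are attained. Strictly between them, the best worst-case average attention on the previous token tends to exactly $1/4$. Third, the hard inputs are repetitive, and random text can be polynomially easier. The lower bounds come from a structure theorem: along repeated text, hidden states are nearly piecewise polynomial, and a layer with logits bounded by $\beta$ multiplies the number of pieces by only about $\sqrt\beta$.

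## 1 Introduction

A causal transformer with no positional embeddings (NoPE) can infer position from its mask (Haviv et al., 2022; Kazemnejad et al., 2023). Gelberg et al. (2025) build on this in DroPE, which pretrains with RoPE and then discards it. Their analysis treats NoPE as equally expressive but slower to train. They bound its positional bias near initialization, assuming nearly identical embeddings (their Theorem 3.4), and they examine two patterns: diagonal and previous-token heads. At test time, they multiply the logits by $1+c\ln s$, where $s$ is the context extension factor.

How far could better recalibration, or a better temperature, take this recipe? An answer has to cover all weights. Lipschitz arguments do not, since large value and MLP weights can amplify a tiny positional signal while the logits stay small.

We show that the logits themselves are the bottleneck. Table 1 gives the exact trade-off.

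| Logits bounded by $T^\gamma$ | $\gamma<\frac2L$ | $\frac2L<\gamma<\frac2{L-1}$ | $\gamma>\frac2{L-1}$ |
|---|---|---|---|
| Current token | $0$ | $1$ | $1$ |
| Previous token | $0$ | $1/4$ | $1$ |
| Fixed offset $r$ | $0$ | $r^r/(r+1)^{r+1}$ | $1$ |

**Table 1: Positional heads return in two steps.** Best limiting average attention at each offset, in the worst case over inputs, for NoPE transformers of fixed depth $L\ge2$ and size $T^{o(1)}$ (Definition 2.1).

**Contributions.**

1. In Section 3, we prove the square-root law and derive lower bounds on attention patterns and outputs for repetitive inputs. They hold at every depth and depend on the weights only through the logarithm of their magnitude.
2. In Section 4, we match every entry of Table 1 with models of polylogarithmic size. We also show that the repetitiveness hypothesis cannot be removed.
3. In Section 5, we give a one-layer RoPE model with logits at most $1$ whose outputs no fixed-depth NoPE model of subpolynomial size and logits can reproduce, even at the same context length.

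## 2 Preliminaries

**NoPE transformers.** The input is $x_0,\dots,x_{T-1}$, and $h_i$ starts as the embedding of $x_i$. Let $\mathrm{Norm}(h)=h/\sqrt{\|h\|^2/\dim h+\eta}$. Each head computes $q_i,k_i,v_i$ as affine functions of $\mathrm{Norm}(h_i)$. Queries and keys may then pass through another Norm and a diagonal gain (QKNorm). Absorbing the temperature and $1/\sqrt{d_k}$ into $q_i$, we write
$$s_{ij}=q_i^\top k_j,\qquad \alpha_{ij}=\mathrm{softmax}(s_{i0},\dots,s_{ii})_j,\qquad z_i=\sum_{j\le i}\alpha_{ij}v_j .$$
A layer first adds an affine function of the head outputs to $h_i$. It then adds the SwiGLU term $W_3(\sigma(W_1u)\odot W_2u)$, where $u$ is the normalized state, the $W$'s are affine, and $\sigma(x)=x/(1+e^{-x})$. After $L$ layers, the scalar output $o_i$ is an affine function of $\mathrm{Norm}(h_i)$. Arithmetic is exact.

> **Definition 2.1 (Size and logit scale).** A model has *size* $n$ if its depth, number of heads, all its dimensions, and $\log_2T$ are at most $n$, all parameters have magnitude at most $2^n$, and $2^{-n}\le\eta\le1$. It has *logit scale* $\beta\ge1$ on an input if $|q_i^\top k_j|\le\beta$ for all heads and all $i,j$, before masking.

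We always take $n$ above a large absolute constant. Parameters may depend on $T$.

**Positional bias.** For a head and an offset $r\ge0$, put
$$M_r=\frac1T\sum_{i=r}^{T-1}\alpha_{i,i-r},\qquad \mu_r=\max_{0\le\rho\le1}\rho^r(1-\rho)=\frac{r^r}{(r+1)^{r+1}} .$$
Up to $O(\log T/T)$, the quantities $M_0$ and $M_1$ are the diagonal and off-diagonal biases of Gelberg et al. The number $\mu_r$ is the most that a geometrically decaying head, as in ALiBi (Press et al., 2022), can place at offset $r$. In particular, $\mu_0=1$ and $\mu_1=1/4$.

**Repetitive inputs.** An input is *$n$-repetitive* if it is a concatenation of at most $n$ blocks $w^k$, each repeating a word $w$ of length at most $n$. Passkey prompts, which hide a key in repeated filler (Mohtashami and Jaggi, 2023), are an example. The input has *at most $n$ runs* if each $w$ is a single token. Our constructions assume that $x_0$ is a token BOS occurring nowhere else.

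## 3 Bounded logits limit how much position NoPE can recover

Gelberg et al. show that NoPE attention is uniform on a constant sequence (their Proposition 3.2). A single BOS token breaks that symmetry. We show that a quantitative obstruction survives any prefix.

> **Observation 1.** Along repeated text, each layer after the first improves positional resolution by a factor of at most $\sqrt\beta$, up to a polynomial in the model size.

### 3.1 Theoretical analysis

Full proofs are in Appendix A. Below, $C$ denotes a sufficiently large absolute constant.

**Warm-up: where the square root comes from.** Fix the keys and move the query along a segment parametrized by $t\in[0,1]$. The largest logit is a convex function of $t$ with slopes in $[-2\beta,2\beta]$. Cut the segment whenever $t$ advances by $\beta^{-1/2}$ or the slope advances by $\beta^{1/2}$. On each of the $O(\sqrt\beta)$ pieces, the largest logit is affine up to $O(1)$. Softmax is unchanged by subtracting that affine function, and what remains turns out to be easy to approximate by polynomials.

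> **Theorem 3.1 (Square-root law).** Let a NoPE transformer have size $n$ and logit scale $\beta$ on an input containing a block $w^k$ that starts at position $i_0$, with $|w|=p\le n$. The rest of the input is arbitrary. For every $1\le l\le L$, the set $\{0,\dots,k-1\}$ splits into at most
> $$N_l=n^{Cl}\beta^{(l-1)/2}$$
> intervals with the following property. On each interval, and for each $0\le u<p$, every coordinate of the layer-$l$ output at position $i_0+pt+u$ is within $2^{-n^2}$ of a polynomial in $t$ of degree at most $n^4$. The same holds for the queries, keys and values of layer $l+1$, and for the output $o$ if $l=L$.

The main difficulty beyond the warm-up is that new keys arrive while the query moves. We show that the causal maximum of the logits is still convex after adding a quadratic, and we sum the new keys in closed form.

> **Theorem 3.2 (Lower bounds).** Let a NoPE transformer with $L\ge2$ layers have size $n$ and logit scale $\beta$ on $x$. Put $\xi=n^{CL}\beta^{(L-1)/2}/T$.
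>
> 1. If $x$ is $n$-repetitive, every head satisfies $M_r\le(r+1)\,n^{CL}\beta^{L/2}/T$.
> 2. If $x$ has at most $n$ runs, every head satisfies $M_r\le\mu_r+O_r(\xi^{2/5})$.
> 3. If $x$ has at most $n$ runs, and the outputs at positions $i_1<\dots<i_K$ alternate in sign with magnitudes at least $2^{-n}$, then $K\le\xi T$.

The two thresholds have different causes. Concentrating on recent tokens requires logits with a large first derivative in the key position. Beating geometric decay requires a large second derivative.

## 4 The start of the context makes the bounds tight

> **Observation 2.** Roughly the first $\sqrt\beta$ positions can serve as a lookup table. By attending to them, each layer extracts about $\frac12\log_2\beta$ further bits of the current position.

> **Theorem 4.1 (Constructions).** Fix $r$, let $T$ be large, and let $2\le L\le\log_2T$. Each of the following is achieved by an $L$-layer NoPE transformer of size $(\log T)^{O(1)}$, on every input starting with BOS.
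>
> 1. With logit scale $T^{2/L}(\log T)^{O(1)}$, a head has $M_r\ge\mu_r-O_r(T^{-2/L})$.
> 2. With logit scale $T^{2/(L-1)}(\log T)^{O(1)}$, a head has $\alpha_{i,i-r}\ge1-1/T$ for all $i\ge r$.
> 3. With logit scale $T^{2/(L-1)}(\log T)^{O(1)}$, the model computes prefix parity of binary inputs: $(-1)^{x_1+\dots+x_i}o_i\ge1$ for all $i$.

> **Corollary 4.2.** Fix $L\ge2$, $r\ge0$ and $\gamma>0$. Among $L$-layer NoPE transformers of size $T^{o(1)}$ and logit scale $T^\gamma$, the best limit of $\min_xM_r$, over inputs starting with BOS, is given by Table 1. If $2/L<\gamma<2/(L-1)$, then prefix parity at this logit scale needs size $T^{\Omega(1)}$ with $L$ layers, while polylogarithmic size suffices with $L+1$ layers.

*Proof.* Apply Theorem 3.2 to the input $\mathrm{BOS}\,1^{T-1}$, on which parity alternates at every position. Theorem 4.1 gives the matching models. ∎

Random text carries extra information about position, because its token counts perform a random walk.

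> **Proposition 4.3 (Random text is easier).** Fix $L\ge2$ and $k\ge3$. Let the tokens after BOS be independent and uniform over $2k$ symbols. Some $L$-layer NoPE transformer of polylogarithmic size has logit scale $T^{1/(L-1)}(\log T)^{O(1)}$ with probability $1-o(1)$, and has a head with $\mathbb E M_1\ge1-\pi_k-o(1)$. Here $\pi_k<1$ is the return probability of simple random walk on $\mathbb Z^k$.

For $L\ge3$ we have $1/(L-1)<2/L$. Hence Theorem 3.2(1) is false without a hypothesis on the input.

## 5 Recalibration and logarithmic scaling cannot always replace RoPE

> **Proposition 5.1.** Fix $r<T$. There are one-layer RoPE transformers of size $O(\log T)$, with a suitable RoPE base, that achieve the following on every input starting with BOS.
>
> 1. With logit scale $O(\log^2T)$, a head has $\alpha_{i,i-r}\ge1-1/T$ for all $i\ge r$.
> 2. With logit scale $1$, the outputs at $\Omega(T)$ positions alternate in sign and have magnitude at least $1$.

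**Recalibration.** Suppose an $L$-layer NoPE model of size $n$, with $L\ge2$, reproduces the outputs in part 2 to within $1/2$ on $\mathrm{BOS}\,1^{T-1}$. Theorem 3.2(3) gives
$$\beta\ge\big(T/n^{O(L)}\big)^{2/(L-1)} .$$
This holds at the original context length and for any training procedure.

**Temperature.** Freeze a NoPE model and multiply its logits by factors of at most $T^\gamma$, possibly different for each head. Normalization bounds the unscaled logits, so $n=O(\log T)$ and $\beta=O(T^\gamma)$. On repetitive inputs, every fixed-offset bias therefore vanishes unless $\gamma\ge2/L$. Under DroPE's logarithmic schedule, $M_r\le(\log T)^{O(L)}/T$.

**Depth.** With polylogarithmic size and logit scale, Theorems 3.2(1) and 4.1(2) show that a previous-token head valid on all inputs takes $\Theta(\log T/\log\log T)$ NoPE layers. It takes one RoPE layer.

## 6 Related work

Kazemnejad et al. (2023) and Merrill and Sabharwal (2025) recover positions and offsets without positional embeddings, but do not restrict the logits. The closest construction we know is that of Yang et al. (2024), who access the previous position with inverse temperature $T$, given embeddings that include $i/T$ and $(-1)^i$. Theorem 3.2(3) and Theorem 4.1(3) determine the cost of producing $(-1)^i$ itself. Wang et al. (2024) introduced the NoPE temperature tuning that DroPE uses.

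Earlier lower bounds rely on different restrictions. Sensitivity bounds (Hahn, 2020; Hahn and Rofin, 2024) depend on weight norms or normalization gains, and are vacuous for weights as large as ours. The parity bounds of Kozachinskiy et al. (2026) and Hsu (2026) allow positional embeddings but concern one layer. The depth hierarchy of Yang et al. (2025) assumes fixed precision.

Closest to our lower bound, Guo et al. (2026) show that with sequential $p$-bit rounding, NoPE states stop changing after about $L2^p$ repetitions of a token. Their result holds at any width, but gives nothing once $p\ge\log_2T$. Ours needs no rounding, covers repeated phrases, and has matching constructions at every fixed depth.

We borrow several ideas. Counting oscillations across depth follows Telgarsky (2016). The square-root rate for approximating convex functions is classical (Dudley, 1974). Bit extraction goes back to Bartlett et al. (1998), and lookup with parabolic scores appears in Barceló et al. (2024) and Yang et al. (2024). Using a dominant token to undo softmax normalization is also a known device.

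## 7 Discussion and extensions

Dropping positional embeddings has a cost in expressivity as well as in optimization. On worst-case inputs, a model of subpolynomial size pays for it with either polynomial logits or growing depth.

The results are asymptotic. We have not optimized $n^{CL}$, and the bounds give no numerical constraint on current deep models. They also do not rule out retrieval by content, so they are consistent with DroPE's reported gains. Our constructions use large, length-dependent weights, and we do not claim that training finds them. Whether the exponent $1/(L-1)$ is optimal on random text remains open.

## A Theoretical results and proofs

### A.1 Proof of Theorem 3.1

Put $b=n^3$ and $D=n^4$. Every sublayer reads a normalized state, so all states, queries, keys, values and MLP activations have magnitude $2^{O(n)}$.

A sequence on an integer interval is *$\varepsilon$-regular* if it is within $\varepsilon$ of a real polynomial of degree at most $D$. Vectors are treated coordinatewise, and every sequence is regular on a singleton. A sequence is *$\varepsilon$-regular at cost $c$* if its interval splits into at most $c$ intervals on which it is $\varepsilon$-regular. Costs multiply under successive refinement. They add when we take a common refinement for several sequences.

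All errors $\varepsilon$ below lie between $2^{-b}$ and $2^{O(n^2)-b}$.

**Lemma A.1.**

(a) *Let $P$ have degree at most $E$, with $|P|\le G$ at the integers of an integer interval $[a,a+w]$, where $w\ge2E^2$. Then $|P^{(m)}|\le2G(2E^2/w)^m$ on the real interval, for all $m\ge0$.*

(b) *Let $g$ be holomorphic and bounded by $2^{O(b)}$ on a disc of radius $2\rho$ with real center $c$, and real on the real axis. Then $g$ is within $2^{-b}$ of a real polynomial of degree $D$ on $[c-\rho,c+\rho]$.*

(c) *A sequence bounded by $2^{O(n)}$ and within $\varepsilon$ of a polynomial of degree $E=n^{O(1)}$ is $2\varepsilon$-regular at cost $n^{O(1)}$.*

*Proof.* (a) Markov's inequality states that $\|P'\|_\infty\le(2E^2/w)\|P\|_\infty$. Every point is within $1/2$ of an integer, so $\|P\|_\infty\le G+\|P\|_\infty/2$. Now iterate Markov's inequality.

(b) By Cauchy's estimates, the Taylor polynomial has error at most $2^{O(b)-D}$.

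(c) If the length $w$ is below $2E^2$, use singletons. Otherwise split the interval into $E^2$ parts of radius $\rho=w/(2E^2)$. By (a) and Taylor expansion, the polynomial is bounded by $2^{O(n)}$ on each concentric disc of radius $2\rho$. Apply (b). ∎

**Lemma A.2 (Tokenwise operations).** *Apply one of the following to $\varepsilon$-regular sequences bounded by $2^{O(n)}$:*

- *an affine combination of $n^{O(1)}$ sequences, with coefficients bounded by $2^{O(n)}$;*
- *a product of two sequences;*
- *the activation $\sigma$;*
- *$f\mapsto f^{-1}$ or $f\mapsto f^{-1/2}$, provided $f\ge2^{-O(n)}$.*

*The result is $2^{O(n)}\varepsilon$-regular at cost $n^{O(1)}$.*

*Proof.* Each operation is $2^{O(n)}$-Lipschitz within distance $\varepsilon$ of its inputs, so we may replace the inputs by their polynomials. Affine combinations are then immediate, and products follow from Lemma A.1(c).

Each unary function is within $2^{-b}$ of a piecewise polynomial of degree $D$ with $O(b)$ pieces on the relevant range. For the two powers, apply Lemma A.1(b) on dyadic intervals. For $\sigma$, use $\max(x,0)$ when $|x|\ge2b$. On the remaining unit intervals, Lemma A.1(b) applies because $|1+e^{-\zeta}|\ge1$ when $|\mathrm{Im}\,\zeta|\le1$.

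A nonconstant input polynomial meets each breakpoint at most $D$ times. Between these $O(bD)$ points, the composed approximation is a polynomial of degree at most $D^2$. Apply Lemma A.1(c). ∎

The next lemma is the core of the argument.

**Lemma A.3 (Attention).** *Let $I=[a,a+w]$ be an integer interval with $w<T$. Let $q(t)$ and $k^j(t),v^j(t)$, for $0\le j<p\le n$, be $\varepsilon$-regular on $I$. Let $\mathcal P$ be a fixed list of at most $T$ key–value pairs. Assume that all entries are bounded by $2^{O(n)}$, and all query–key products by $\beta$ in absolute value.*

*Let $z(t)$ be the attention output of $q(t)$ over $\mathcal P$ and all pairs $(k^j(y),v^j(y))$ with $a\le y\le t$. Then $z$ is $2^{O(n)}\varepsilon$-regular at cost $n^{O(1)}\sqrt\beta$. If $q,k^j,v^j$ are constant, the cost is $n^{O(1)}$.*

*Proof.* In the constant case, subtract the largest logit. The softmax numerator and denominator are then affine in $t$, and the denominator lies in $[1,2^{O(n)}]$. Lemma A.2 applies.

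In general, put
$$\tau=\frac{w}{2D^2},\qquad \delta=\frac{\tau}{\sqrt\beta}.$$
If $\delta<1$, use singletons. Otherwise replace $q,k^j,v^j$ by their polynomials. This changes the logits and $z$ by at most $2^{O(n)}\varepsilon$, so the new logits are bounded by $2\beta$ at integer arguments.

Let $S_j(t,y)=q(t)^\top k^j(y)$. Applying Lemma A.1(a) in each variable gives, on the real square $I^2$,
$$|\partial_t^m\partial_y^{m'}S_j|\le8\beta\,\tau^{-m-m'} .\tag{1}$$
The logits of the keys in $\mathcal P$ satisfy the same bounds in $t$. Since $\beta(\delta/\tau)^m\le1$ for $m\ge2$, we obtain:

$(\ast)$ *Around any real point of its domain, each logit differs from its first-order Taylor expansion by $O(1)$ under complex displacements of modulus at most $2\delta$ in each variable.*

**Step 1: the causal maximum.** For real $t\in I$, let $F(t)$ be the maximum of the logits of $\mathcal P$ and of
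$$S_j\big(t,\;a+\theta(t-a)\big),\qquad 0\le j<p,\quad\theta\in[0,1].$$
This family does not depend on $t$. By (1), each member has first derivative at most $16\sqrt\beta/\delta$ and second derivative at most $32/\delta^2$ in absolute value. Hence
$$F(t)+16(t-a)^2/\delta^2$$
is convex. Because $w/\delta=2D^2\sqrt\beta$, its slopes lie in a range of length $O(D^2\sqrt\beta/\delta)$.

Cut $I$ at spacing $\delta$, and also wherever this slope passes a multiple of $1/\delta$. There are $O(D^2\sqrt\beta)$ cells. On each cell, both the convex function and the quadratic are affine up to $O(1)$. Thus $F=\ell+O(1)$ there, for some real affine function $\ell$.

For integer $t$, the largest visible logit lies in $[F(t)-1,F(t)]$. Indeed, $S_j(t,\cdot)$ attains its maximum over $[a,t]$ at an integer endpoint or at a critical point. By (1), rounding a critical point loses at most $1/\delta^2\le1$.

Assign each integer to one cell containing it, and let $J=[c,c']$ be the interval spanned by the integers of one cell. At these integers, $z=Y/Z$, where
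$$Y(t)=\sum_{\text{visible}}e^{\text{logit}-\ell(t)}\,\text{value},\qquad Z(t)=\sum_{\text{visible}}e^{\text{logit}-\ell(t)}\in[\Omega(1),2^{O(n)}].$$
By Lemma A.2, it suffices to show that $Y$ is $2^{O(n)-b}$-regular on $J$ at cost $n^{O(1)}$. The same argument with all values equal to $1$ covers $Z$.

**Step 2: keys that precede $J$.** Consider a key in $\mathcal P$, or one with $y<c$. Its logit $f$ satisfies $f\le F\le\ell+O(1)$ on the real interval $J$. Let $\zeta$ have real part $t\in J$ and imaginary part of modulus at most $\delta$. The first-order change of $f-\ell$ from $t$ to $\zeta$ is purely imaginary, so $(\ast)$ gives
$$\mathrm{Re}\,\big(f(\zeta)-\ell(\zeta)\big)\le O(1).$$
The total contribution of these keys to $Y$ is therefore an entire function bounded by $2^{O(n)}$ on this rectangle.

Make $c$ and $c'$ singletons. Cover $[c+1,c'-1]$ by $O(n)$ intervals, each no longer than its distance from $\{c,c'\}$, by doubling lengths inward from both ends. Lemma A.1(b) applies on each of them.

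**Step 3: keys inside $J$.** Fix $j$. By $(\ast)$,
$$S_j(t,y)-\ell(t)=g(t)+\lambda(y-c)+R(t,y),$$
where $g$ is affine, $\lambda$ is a real constant, and $R=O(1)$ on the polydisc $|t-c|,|y-c|\le2\delta$. If $|\lambda|\le1/T$, absorb its term into $R$ and set $\lambda=0$. Step 1 gives
$$g(t)+\lambda(y-c)\le O(1)\qquad(c\le y\le t\le c').\tag{2}$$

By Lemma A.1(a) and $\delta\le\tau$, the function $e^{R(t,y)}v^j(y)$ is bounded by $2^{O(n)}$ on the polydisc. Truncate its Taylor series about $(c,c)$ at degree $D$ in each variable. The resulting polynomial $\Pi$ has error at most $2^{-b}$ on $J^2$. Its Taylor coefficients are bounded by $2^{O(n)}$, because $\delta\ge1$. By (2), the contribution of these keys is within $2^{O(n)-b}$ of
$$B(t)=e^{g(t)}\sum_{y=c}^te^{\lambda(y-c)}\Pi(t,y).$$

We claim that
$$B(t)=e^{g(t)}U_0(t)+e^{g(t)+\lambda(t-c)}U_1(t)\tag{3}$$
for polynomials $U_0,U_1$ of degree at most $2D+1$. There are three cases.

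- If $\lambda=0$, take $U_1=0$, since partial sums of a polynomial form a polynomial.
- If $\lambda>1/T$, subtract the sum over $y<c$ from the sum over $y\le t$. This gives
$$U_1=\sum_{m\ge0}e^{-\lambda m}\Pi(t,t-m),\qquad U_0=-\sum_{m\ge1}e^{-\lambda m}\Pi(t,c-m).$$
- If $\lambda<-1/T$, subtract the sum over $y>t$ from the sum over $y\ge c$. This gives
$$U_0=\sum_{m\ge0}e^{\lambda m}\Pi(t,c+m),\qquad U_1=-\sum_{m\ge1}e^{\lambda m}\Pi(t,t+m).$$

The series converge coefficientwise. In every case, at the integers of $J$,
$$|U_0|,|U_1|\le2^{O(n)}T^D\sum_{m\ge0}e^{-m/T}(T+m)^D\le2^E\quad\text{for some }E=n^{O(1)}.$$

Both exponents in (3) are affine, and they are at most $O(1)$ by (2). Approximate the exponential by $0$ to the left of $-(E+b)$, and by its Taylor polynomial of degree $O(E+b)$ to the right. The error is at most $2^{-E-b}$. So on each of at most three subintervals, $B$ is within $2^{1-b}$ of a polynomial of degree $n^{O(1)}$. Since $|B|\le2^{O(n)}$, Lemma A.1(c) applies.

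Summing over $j$ and adding the contribution from Step 2 completes the proof. ∎

*Proof of Theorem 3.1.* For each residue $u$, the first-layer queries, keys and values are constant in $t$. Inductively, suppose that those of the current layer are $\varepsilon$-regular on $[a,a+w]$ for all residues. Make $a$ a singleton, and fix a head and a residue $u$.

For $t>a$, the query at $i_0+pt+u$ sees the fixed positions up to $i_0+pa+u$, together with
$$i_0+py+u-j,\qquad a<y\le t,\quad0\le j<p .$$
For each $j$, the keys and values at these positions form one of the regular sequences, possibly shifted by one. So Lemma A.3 applies on $[a+1,a+w]$.

Take a common refinement over the at most $n^2$ pairs of a head and a residue. The rest of the layer, and the next queries, keys, values or output, take a bounded number of rounds of $n^{O(1)}$ operations from Lemma A.2. For Norm, we use $\eta\ge2^{-n}$.

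The first layer thus costs $n^{O(1)}$, and each later layer costs $n^{O(1)}\sqrt\beta$. The error starts at $2^{-b}$ and grows by a factor $2^{O(n)}$ per layer. It stays below $2^{O(n^2)-b}\le2^{-n^2}$. ∎

### A.2 Proof of Theorem 3.2

For parts 1 and 2, we may assume that the head is in layer $L$, by deleting later layers and prepending identity layers. Apply Theorem 3.1 with $l=L-1$ to each block of the input.

Fix a resulting interval $[a,a+w]$, a query residue and a key residue. The logits are within $2^{-2n}$ of a polynomial $S(t,y)$ of degree at most $D$ in each variable. If $\tau=w/(2D^2)\ge1$, then $S$ satisfies (1).

**(1)** Given the query residue, the key at offset $r$ has a fixed residue and index $t'=t-r'$, where $0\le r'\le r$. Suppose $\tau\ge1$ and $t'\ge a$. By (1), each key of that residue with index $y\in[a,t']$ and $t'-y\le\tau/\beta$ has logit at least $s_{i,i-r}-9$. There are at least $\min(t'-a+1,\tau/\beta)$ such keys, so
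$$\alpha_{i,i-r}\le e^9\Big(\frac1{t'-a+1}+\frac\beta\tau\Big).$$
Summing over $t$, including the at most $r$ indices with $t'<a$, gives $r+O(n+\beta D^2)$. This bound is trivial when $\tau<1$. There are at most $n^2N_{L-1}$ choices of block, query residue and interval, which proves the claim.

**(2)** Now $p=1$, so we identify indices with positions. Assume $\xi<1$ and $r<T$, since otherwise there is nothing to prove. Put $R=r+\lceil\xi^{-2/5}\rceil$, which is $O(T)$.

Discard the intervals with $\tau<R^{3/2}\sqrt\beta$, and the first $R$ positions of the others. For $C$ large enough, the number of discarded positions is at most
$$nN_{L-1}\cdot O\big(D^2R^{3/2}\sqrt\beta\big)\le R^{3/2}\xi T .$$

At a remaining position $i$, Taylor's theorem and (1) show that $m\mapsto s_{i,i-m}$ is affine on $0\le m\le R$, up to an error of $4\beta R^2/\tau^2+2^{-2n}\le5/R$. Hence, for some $\rho>0$,
$$\alpha_{i,i-r}\le e^{10/R}\,\frac{\rho^r}{\Sigma},\qquad\Sigma=\sum_{m=0}^R\rho^m .$$
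If $\rho\ge1$, then $\rho^r/\Sigma\le1/(R-r+1)$. If $\rho<1$, the identity $1/\Sigma=1-\rho+\rho^{R+1}/\Sigma$ gives $\rho^r/\Sigma\le\mu_r+1/(R+1)$. Therefore
$$M_r\le\mu_r+O\Big(\frac1{R-r}\Big)+R^{3/2}\xi=\mu_r+O_r(\xi^{2/5}).$$

**(3)** Apply Theorem 3.1 with $l=L$. At each $i_k$, the approximating polynomial has the same sign as the output. Each interval therefore contains at most $D+1$ of these positions, and $K\le nN_L(D+1)\le\xi T$. ∎

### A.3 Proof of Theorem 4.1

We first build an *ideal* network. It has no normalization, and its MLPs compute sums of terms $A\cdot(B)_+$ and $A\cdot B^2$, where $A,B$ are affine forms. This includes the products $AB=A(B)_+-A(-B)_+$. Each result is written to a fresh residual coordinate. We convert to the architecture of Section 2 at the end.

Let $\kappa=C\log^2T$, and write $\approx$ for equality up to $T^{O(1)}e^{-\kappa/4}$. Let $m=2^g\le4T$, with $g$ chosen below.

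**Layer 1: counting.** Give BOS the logit $\kappa$ and all other tokens the logit $0$. Use values $e^\kappa\varphi(x_j)$, where $|\varphi|\le1$ and $\varphi(\mathrm{BOS})=0$. The head outputs
$$\frac{e^\kappa}{e^\kappa+i}\sum_{j\le i}\varphi(x_j)\approx\sum_{j\le i}\varphi(x_j).$$
This supplies $i$ and any required token counts. The MLP computes $i^2$, $(i-r)_+$, and the table entries
$$a_i=\min(i,m)=i-(i-m)_+,\qquad a_i^2=i^2-(i+m)(i-m)_+ .$$

**Lemma A.4 (Fractional parts).** *Suppose position $i$ holds $x\in[0,\min(i,m)]$, a multiple of $2^{-s}$, where $2^s\le T^{O(1)}$. One ideal layer with four heads and logit scale $O(\kappa m^2)$ computes the fractional part $\{x\}$ and its square, up to $\approx$.*

*Proof.* For $\theta\in\{0,-\frac12,\frac14,-\frac14\}$, let $R_\theta$ be the output of a head with values $a_j$ and logits $\kappa(2(x+\theta)a_j-a_j^2)$. Up to a row constant, these logits equal $-\kappa(x+\theta-a_j)^2$. The visible $a_j$ include every integer in $[0,\min(i,m)]$. If $x+\theta$ is within $3/8$ of one of these integers, the logit gap is at least $\kappa/4$, so $R_\theta\approx$ that integer.

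Put
$$u=x-R_0,\qquad u'=x-R_{-1/2},\qquad G=R_{1/4}-R_{-1/4},\qquad\chi=(-2^su)_+-(-2^su-1)_+ .$$
The MLP outputs
$$Gu'+(1-G)(u+\chi)\qquad\text{and}\qquad Gu'^2+(1-G)\big(u^2-2(-u)_++\chi\big).$$
Both are of the permitted form.

Let $f$ be the distance from $x$ to the nearest integer. If $f\ge1/8$, then $R_{-1/2}\approx\lfloor x\rfloor$, so the factors multiplying $G$ are $\approx\{x\}$ and $\{x\}^2$. If $f\le3/8$, then $R_0\approx$ the nearest integer, and $\chi\approx$ the indicator that this integer exceeds $x$. So the factors multiplying $1-G$ are $\approx\{x\}$ and $\{x\}^2$.

This settles $1/8\le f\le3/8$, since $|G|\le m$. If $f<1/8$, both $x\pm\frac14$ round to the same integer, so $G\approx0$. If $f>3/8$, they round to $\lceil x\rceil$ and $\lfloor x\rfloor$, so $G\approx1$. In each case the correct factor is selected. ∎

**Extracting bits.** Suppose position $i$ holds an integer $y$ with $0\le y\le i$ and $y<2^s$. Apply Lemma A.4 in parallel to $x=y/2^{s'}$, for $\max(s-g,0)\le s'<s$. Each such $x$ is at most $\min(i,m)$. We obtain the remainders $y\bmod2^{s'}$ and their squares. The top $g$ bits of $y$ are linear functions of $y$ and these remainders.

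The last remainder is again at most $i$, so we can iterate. Thus $k$ layers produce any number up to $kg$ of leading bits, the remainder, and its square. From now on, let $s=\lceil\log_2T\rceil$.

**(3) Parity.** Take $g=\lceil s/(L-1)\rceil$, so that $m\le4T^{1/(L-1)}$. Layers $2,\dots,L$ extract all bits of the number of ones. Output $2$ minus four times the last bit.

**(2) A sharp offset head.** Use the same $g$. Layers $2,\dots,L-1$ process $y=i$ and $y=(i-r)_+$ in parallel, leaving remainders below $m$. Let $c(y)$ be the integer vector consisting of the extracted bits and the remainder. This code is injective. Its squared norm is at most $s+m^2$, and for $y=i$ it is linear in the stored coordinates. In layer $L$, use
$$s_{ij}=\kappa\big(2\,c((i-r)_+)^\top c(j)-\|c(j)\|^2\big).$$
For $i\ge r$, the key $j=i-r$ wins by at least $\kappa$. All logits are $O(\kappa(s+m^2))$.

**(1) A geometric head.** Take $g=\lceil s/L\rceil$ and $W=2^{\min(s,2g)}$, so that $T^{2/L}\le W\le m^2\le16T^{2/L}$. Since $s-2g\le(L-2)g$, layers $2,\dots,L-1$ can produce $i\bmod W$ and all bits of $\lfloor i/W\rfloor$.

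Let $H_{ij}$ be the Hamming distance between these bit strings at positions $i$ and $j$. It is an inner product of affine features. For $0<\lambda\le\kappa$, use
$$s_{ij}=\lambda\,(j\bmod W)-(\lambda W+\kappa)H_{ij}.$$
These logits are $O(\kappa sm^2)$. Keys outside the query's block of length $W$ have logit at most $-\kappa$, while $s_{ii}\ge0$. With $\rho=e^{-\lambda}$, it follows that
$$\alpha_{i,i-r}\ge\rho^r(1-\rho)-Te^{-\kappa}\qquad\text{whenever }i\bmod W\ge r .$$
The condition excludes a fraction at most $2rT^{-2/L}$ of the positions. Choose $\lambda=\kappa$ if $r=0$, and $\rho=r/(r+1)$ otherwise.

**Errors and the actual architecture.** After layer 1, all ideal parameters and activations are bounded by $T^{O(1)}$. Each layer therefore amplifies errors by at most $T^{O(1)}$. The accumulated error is $T^{O(L)}e^{-\kappa/4}\le T^{-10}$ for $C$ large enough.

SwiGLU approximates the ideal MLPs, because for small $\nu>0$,
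$$\nu\,\sigma(x/\nu)=(x)_++O(\nu),\qquad 2\nu^{-2}\big(\sigma(\nu x)+\sigma(-\nu x)\big)=x^2+O(\nu^2x^4).$$
To insert normalization, fix $\eta$ and store $\nu'h$ in place of $h$. Then
$$\frac{\sqrt\eta}{\nu'}\,\mathrm{Norm}(\nu'h)=h+O\big(\nu'^2\|h\|^3/\eta\big),$$
and the prefactor is absorbed into the matrices that read the state. QKNorm is not needed.

Choose $\nu$ first and then $\nu'$, both of the form $2^{-(\log T)^{O(1)}}$. At each stage, the network's Lipschitz constants on the relevant range are $2^{(\log T)^{O(1)}}$, so the additional error in logits and outputs can be made at most $T^{-10}$. The resulting size is $(\log T)^{O(1)}$. ∎

### A.4 Proof of Proposition 4.3

Identify the symbols with $\pm e_1,\dots,\pm e_k$, and BOS with $0$. Layer 1 computes $X_i=\sum_{j\le i}x_j$ and $X_{i-1}=X_i-x_i$. Its MLP computes the positive and negative parts of their coordinates, along with their squares. These parts are integers in $[0,i]$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ they are all below $2^s$, where $s=\lceil\log_2(\sqrt T\log T)\rceil$.

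Apply the construction of Theorem 4.1(2) to each part, with $g=\lceil s/(L-1)\rceil$, and concatenate the codes. Use the code of $X_{i-1}$ as the query and that of $X_j$ as the key. On the event above, the logit scale is $T^{1/(L-1)}(\log T)^{O(1)}$. The head then puts mass $1-o(1)$ on $i-1$, unless $X_j=X_{i-1}$ for some other $j\le i$.

The case $j=i$ is impossible. By time reversal, a match with $j<i-1$ has probability at most $\pi_k$, and $\pi_k<1$ by Pólya's theorem. Averaging over $i$ proves the claim. ∎

### A.5 Proof of Proposition 5.1

RoPE logits are $q_i^\top R^{j-i}k_j$, where $R$ rotates the $m$-th plane by $\omega_m$. Take $\lceil\log_2T\rceil$ planes and base $2^{d_k/2}$, so that $\omega_m=2^{-(m-1)}$.

**(1)** Constant queries and keys realize
$$s_{ij}=5\ln T\sum_m\cos\big(\omega_m(i-j-r)\big).$$
If $j\ne i-r$, then $\omega_m|i-j-r|\in[1,2)$ for some $m$. The key $i-r$ therefore wins by at least $5(1-\cos1)\ln T>2\ln T$.

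**(2)** Use two heads whose value is the indicator of BOS. In the first, only BOS has a nonzero key, and it receives the logit $\cos i$ from the first plane. The second head is uniform. Their difference is
$$\frac{e^{\cos i}}{e^{\cos i}+i}-\frac1{1+i}=\frac{i\,(e^{\cos i}-1)}{(e^{\cos i}+i)(1+i)} .$$
At the integers nearest to $\pi,2\pi,3\pi,\dots$, this alternates in sign and has magnitude $\Omega(1/T)$. Write it to a fresh coordinate and set the MLP to zero. The residual state has norm $O(1)$, so normalization preserves both properties. An output weight of order $T$ gives magnitude at least $1$. ∎
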